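# Minimax ROC curve estimation for informative functional markers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a functional marker has different covariance operators in the healthy and diseased populations, its diagnostic value can be assessed through the ROC curve of a quadratic index built on $k$ directions. We determine, for all $2\le k<n$, how accurately this curve and the area under it (AUC) can be estimated from $n$ Gaussian trajectories per group. If the AUC is bounded away from $1/2$, the minimax rate is $n^{-1/2}+(k/n)^{3/4}$ for the curve, in a weighted uniform norm, and $n^{-1/2}+(k/n)\log(2n/k)$ for the area. Root-$n$ estimation is therefore possible exactly when $k=O(n^{1/3})$ for the curve and $k=O(\sqrt n/\log n)$ for the area. We also find how the rates change as the AUC approaches $1/2$. One explicit procedure attains all of them, with no condition on the eigenvalues of the covariance matrices. As a consequence, we obtain the minimax rate for the optimal ROC curve of the whole trajectory.

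**Keywords:** AUC; Functional data; Minimax rates; Quadratic discriminating index; ROC curve.

## 1 Introduction

Before a new marker is adopted for diagnosis, one needs to know how well it can separate diseased from healthy subjects. This is usually reported through the ROC curve and the area under it. If the marker is a trajectory, it must first be reduced to a real-valued index, and the best index depends on unknown parameters.

For Gaussian vectors, Su and Liu (1993) found the linear index with the largest AUC. Bianco, Boente and Pardo-Fernández (2024) studied the functional problem. For unequal covariance operators they recommend a quadratic index computed from $k$ principal directions. They estimate its ROC curve by evaluating the fitted index on the training sample, and prove consistency for fixed $k$. In practice $k$ is not negligible: their cardiotoxicity study has $k=11$ and 27 diseased patients. The effect of the dimension can also be seen in their Table 1. In a setting with equal covariances, where the quadratic index offers no gain at the population level, its mean estimated AUC is 0.9809, against 0.9644 for the linear index.

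This raises the question of how accurately the ROC curve of the quadratic index can be estimated by any method, given $k$ and the sample sizes. Let $n$ be the smaller sample size, put $\varepsilon=(k/n)^{1/2}$, and suppose that the AUC is at least $1/2+a$. We show that the minimax errors for the curve and for its area are of orders $n^{-1/2}+r_1$ and $n^{-1/2}+r_2$, where
$$
r_1=\frac{\varepsilon^{3/2}}{(a+\varepsilon)^{1/2}},\qquad r_2=\frac{\varepsilon^2}{a+\varepsilon}\,\log\Big(2+\frac a\varepsilon\Big). \tag{1}
$$
For $a\le\varepsilon$ both are of order $\varepsilon$, the separation rate for testing a covariance matrix (Cai and Ma, 2013). Our main concern is with informative markers, for which $a\gg\varepsilon$. The curve and its area then have different rates, and both are slower than the rate $k/n$ that one would expect for a smooth functional. Still, both errors vanish as soon as $k/n\to0$, although the index has about $k^2/2$ unknown coefficients.

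Work on Gaussian functional classification, such as Delaigle and Hall (2012), Dai, Müller and Yao (2017) and Wang et al. (2021), concerns the risk of a fitted rule. Kong and Valiant (2018) showed that the performance of the best linear rule can be estimated before that rule can be learnt, and Liu (2021) proposed nonparametric lower bounds for the maximal AUC. Koltchinskii and Zhilova (2021) treat functionals of normal parameters that are smooth in operator norm, uniformly in the dimension. The AUC is not of this kind, since multiplying one covariance matrix by $1+k^{-1/2}$ can change it by a constant.

The closest methods come from random matrix theory. Following Mestre (2008), Couillet et al. (2019) consistently estimate averages $k^{-1}\sum_l f(\lambda_l)$ over the generalized eigenvalues of two covariance matrices, for fixed $f$, bounded spectra and $k$ proportional to $n$. Pereira, Mestre and Gregoratti (2024) give central limit theorems in that regime. Our bias correction belongs to this family. However, we need the unnormalized sum, with a non-asymptotic error bound, for arbitrary spectra and for functions $f$ with a singularity within distance of order $\varepsilon$ of the spectrum. To our knowledge, neither these bounds nor the rates (1) for informative markers have appeared before.

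Section 2 expresses the ROC curve and the AUC through a Fourier transform, which is estimated in Section 3. Section 4 contains the upper and lower bounds, a normal approximation for the estimated AUC, and the rate for the whole trajectory. Section 5 gives some final comments. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Basic notions

Let $X_D$ and $X_H$ be the marker in the diseased and healthy populations. They are Gaussian elements of a separable Hilbert space $\mathcal H$. Given directions $\phi_1,\dots,\phi_k$, the vector of scores $(\langle X_j,\phi_l\rangle)_{l\le k}$ has a law $N(\mu_j,\Sigma_j)$, $j=D,H$. We assume that $\Sigma_j$ is nonsingular and denote the density by $f_j$. The quadratic index is
$$
\Upsilon(x)=-x^\top(\Sigma_D^{-1}-\Sigma_H^{-1})x+2(\Sigma_D^{-1}\mu_D-\Sigma_H^{-1}\mu_H)^\top x .
$$
Up to an additive constant it equals $2\log(f_D/f_H)$. Its curve $\mathrm{ROC}(p)$ is thus the largest power of a level-$p$ test of $f_H$ against $f_D$. We allow randomized tests, so the curve is the diagonal when $f_D=f_H$.

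We write $\mathrm{AUC}=\int_0^1\mathrm{ROC}(p)\,dp$ and measure errors in the curve by
$$
\|F\|_*=\sup_{0<p\le1}\sqrt p\,|F(p)| .
$$
This norm controls the uniform error on each interval $[p_0,1]$ with $p_0>0$, and $\int_0^1|F|\le2\|F\|_*$. Some weight at the origin is unavoidable. Indeed, consider the pair $N(\mu,\sigma^2)$, $N(0,\sigma^2)$ for two values of $\sigma$ too close to be distinguished from the data. The unweighted uniform distance between the two ROC curves tends to one as $\mu\to\infty$.

For $v\in\mathbb R$, put
$$
s_D=\tfrac12-\mathrm iv,\qquad s_H=\tfrac12+\mathrm iv,\qquad u=\tfrac14+v^2,\qquad Z(v)=\int f_D^{\,s_H}f_H^{\,s_D}.
$$
Note that $|Z|\le1$, $|s_j|^2=u$ and $\int dv/u=2\pi$. The inversion formulas below are classical; see Barrett, Abbey and Clarkson (1998) and, for the AUC of centred Gaussian vectors, Khajavi and Kuh (2016).

**Lemma 2.1.** *Let $b(\lambda)=\int\min(f_D,\lambda f_H)$ for $\lambda\ge0$. Then*
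$$
\mathrm{ROC}(p)=\inf_{\lambda\ge0}\{1-b(\lambda)+\lambda p\},\qquad b(\lambda)=\frac1{2\pi}\int\lambda^{s_D}Z(v)\,\frac{dv}u, \tag{2}
$$
$$
\mathrm{AUC}=1-\frac1{4\pi}\int|Z(v)|^2\,\frac{dv}u. \tag{3}
$$
*Moreover, let $\tilde Z$ be bounded and measurable, with $\tilde Z(-v)=\overline{\tilde Z(v)}$. Define $\widetilde{\mathrm{ROC}}$ from $\tilde Z$ by (2), after truncating $\tilde b(\lambda)$ to $[0,\min(1,\lambda)]$. Then*
$$
\|\widetilde{\mathrm{ROC}}-\mathrm{ROC}\|_*\le\frac1{2\pi}\int|\tilde Z-Z|\,\frac{dv}u. \tag{4}
$$

### 2.2 The binormal case

Let $\delta=\mu_D-\mu_H$ and $A=s_D\Sigma_D+s_H\Sigma_H$. A Gaussian integral gives $Z=e^{-g-h}$, where
$$
g=\frac12\Big\{\log\det A-\sum_js_j\log\det\Sigma_j\Big\},\qquad h=\frac u2\,\delta^\top A^{-1}\delta .
$$
Here $\log\det$ is the continuous branch, real at real matrices, on the convex set of complex symmetric matrices with positive definite real part.

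Let $e^{\theta_l}$ be the eigenvalues of $\Sigma_H^{-1}\Sigma_D$. Put $\kappa_l=e^{\theta_l}+e^{-\theta_l}-2$, ordered so that $\kappa_1\ge\kappa_2\ge\cdots$, and define
$$
\tau^2=\sum_l\kappa_l+2\delta^\top(\Sigma_D+\Sigma_H)^{-1}\delta,\qquad N=\sum_l\frac{u\kappa_l}{1+u\kappa_l},
$$
$$
M=\operatorname{Re}h\ge0,\qquad R=\frac{|e^{-g}|\,e^{N/10}}{1+M}.
$$
The number $\tau$ measures the total signal. The quantities $N$ and $M$ measure the covariance and mean signals at frequency $v$, and $R$ is an envelope for $|Z|$. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

**Lemma 2.2.** *For every $v$, the following hold.*

a) *$|Z|(1+N+M)^2\le CR$ and $N+M\le u\tau^2$.*

b) *$R\le C(1+u\tau^2)^{-1/4}$. Also, $R\le C(1+u\kappa_l)^{-l/4}$ for $l\le\min(k,3)$.*

c) *$\mathrm{AUC}-1/2\le\tau/\pi$.*

For an informative marker, $|Z|$ therefore decays at least like $|v|^{-1/2}$. It decays no faster when the populations differ in a single variance. This slow decay is the origin of the exponent $3/4$ for the curve and, through $|Z|^2$ in (3), of the logarithm for the area.

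## 3 Estimating the ROC curve and the AUC

We work under the following assumptions.

**A1.** We observe two independent random samples of sizes $n_D$ and $n_H$. The directions $\phi_1,\dots,\phi_k$ are fixed.

**A2.** $2\le k<n$, where $n=\min(n_D,n_H)$.

Our bounds are uniform over Gaussian pairs. They therefore also hold conditionally when the directions are computed from separate data, for instance as principal directions of a reserved part of the samples.

Let $\hat\delta$ be the difference of the sample means of the scores. Let $S_j$ be their sample covariance matrices, with divisors $m_j=n_j-1$. Substituting $S_j$ for $\Sigma_j$ in $g$ produces a bias of order $k^2/n$, already at $v=0$ (Fukunaga and Hayes, 1989). We correct it by changing the weights and subtracting known constants. Put $\gamma_j=k/m_j$ and
$$
\hat A=\sum_j\frac{s_j}{1-s_j\gamma_j}\,S_j,\qquad \psi(z)=-z-\log(1-z),\qquad d_j=\sum_{l=0}^{k-1}\mathbb E\log\frac{\chi^2_{m_j-l}}{m_j},
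$$
so that $\mathbb E\log\det S_j=\log\det\Sigma_j+d_j$. Define
$$
\hat g=\frac12\Big[\log\det\hat A-\sum_j\big\{s_j(\log\det S_j-d_j)+m_j\psi(s_j\gamma_j)\big\}\Big],\qquad \hat h=\frac u2\,\hat\delta^\top\hat A^{-1}\hat\delta .
$$
We use these estimators on the window $\mathcal V=\{v:u\varepsilon^2\le c_0\}$, where $c_0$ is a sufficiently small absolute constant, fixed once and for all. On $\mathcal V$ the matrix $\hat A$ has positive definite real part. Set
$$
\hat Z(v)=\begin{cases}e^{-\hat g-\hat h}&\text{if }v\in\mathcal V\text{ and }\operatorname{Re}(\hat g+\hat h)\ge-1,\\0&\text{otherwise.}\end{cases}
$$

The estimator $\widehat{\mathrm{ROC}}$ is obtained from $\hat Z$ as in Lemma 2.1. It is concave and nondecreasing, and it lies above the diagonal. The estimator $\widehat{\mathrm{AUC}}$ is obtained by substituting $\hat Z$ in (3), and need not equal the area under $\widehat{\mathrm{ROC}}$. Both are invariant under invertible affine maps of the scores, and neither requires knowledge of $a$.

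Let $U=U(v)$ be the differential of $g+h$ with respect to $(\delta,\Sigma_D,\Sigma_H)$, applied to $(\hat\delta-\delta,S_D-\Sigma_D,S_H-\Sigma_H)$. Write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. The next result is the main technical step.

**Proposition 3.1.** *Assume A1 and A2, and that $\mathcal V$ is not empty.*

a) *For all $v$, $\ \|ZU\|_4\le CR\,(u/n)^{1/2}\min(1,\sqrt u\,\tau)$.*

b) *For $v\in\mathcal V$, $\ \|\hat Z-Z+ZU\|_2\le CR\,u\varepsilon^2+Ce^{-cn}$.*

The factor $R$ is what matters here. It says that the estimation error decays with the frequency together with the transform being estimated.

## 4 Convergence rates

### 4.1 The quadratic index on $k$ directions

Recall the rates $r_1$ and $r_2$ defined in (1).

**Theorem 4.1.** *Assume A1 and A2, and that $\mathrm{AUC}\ge1/2+a$ for some $a\ge0$. Then*

a) *$\mathbb E\|\widehat{\mathrm{ROC}}-\mathrm{ROC}\|_*\le C(n^{-1/2}+r_1)$;*

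b) *$\mathbb E|\widehat{\mathrm{AUC}}-\mathrm{AUC}|\le C(n^{-1/2}+r_2)$;*

c) *$r_1$ may be replaced by $\varepsilon^2/\sqrt{\kappa_3}$ if $\kappa_3>0$, and $r_2$ by $\varepsilon^2/\sqrt{\kappa_2}$ if $\kappa_2>0$.*

Let $\mathcal G_k(a)$ be the set of pairs of nonsingular Gaussian laws on $\mathbb R^k$ with $\mathrm{AUC}\ge1/2+a$. The next theorem shows that a) and b) cannot be improved on this set.

**Theorem 4.2.** *Assume A1 and A2, and let $0\le a\le1/4$. Any estimators $\widetilde{\mathrm{ROC}}$ and $\widetilde{\mathrm{AUC}}$ satisfy*
$$
\sup_{\mathcal G_k(a)}\mathbb E\|\widetilde{\mathrm{ROC}}-\mathrm{ROC}\|_*\ge c(n^{-1/2}+r_1),\qquad \sup_{\mathcal G_k(a)}\mathbb E|\widetilde{\mathrm{AUC}}-\mathrm{AUC}|\ge c(n^{-1/2}+r_2).
$$

**Remark 4.1.** For fixed $a\in(0,1/4]$, the two theorems give the following.

| Target | Minimax rate | Root-$n$ rate if and only if |
|---|---|---|
| ROC curve | $n^{-1/2}+(k/n)^{3/4}$ | $k=O(n^{1/3})$ |
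| AUC | $n^{-1/2}+(k/n)\log(2n/k)$ | $k=O(\sqrt n/\log n)$ |

In the least favourable pairs, the populations differ markedly in one variance and slightly in a second one, whose direction is unknown. These pairs have equal means and commuting covariance matrices. A common principal component model with unknown axes therefore does not improve the rates. By Theorem 4.1 c), three marked differences in variance are enough for the same estimators to attain $n^{-1/2}+k/n$.

Below its root-$n$ threshold, $\widehat{\mathrm{AUC}}$ has the expansion that the delta method gives in fixed dimension. Let
$$
\Lambda=\frac1{2\pi}\int|Z|^2\operatorname{Re}U\,\frac{dv}u .
$$
By (3), this is the first-order term of the AUC in the errors of the sample moments.

**Theorem 4.3.** *Assume A1 and A2, with $k$ and the Gaussian pair depending on $n\to\infty$. Suppose that $\mathrm{AUC}\ge1/2+a$ for a fixed $a>0$, and that $k\log n/\sqrt n\to0$. Then*
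$$
\widehat{\mathrm{AUC}}-\mathrm{AUC}=\Lambda+o_{\mathbb P}(n^{-1/2}),\qquad n\operatorname{Var}(\Lambda)\le C.
$$
*If also $\liminf n\operatorname{Var}(\Lambda)>0$, then $(\widehat{\mathrm{AUC}}-\mathrm{AUC})/\operatorname{Var}(\Lambda)^{1/2}$ converges in law to $N(0,1)$.*

### 4.2 The whole trajectory

Let $\{\phi_l\}_{l\ge1}$ be an orthonormal basis of $\mathcal H$, and write $\mathrm{ROC}_k$ for the curve based on the first $k$ scores. Let $\mathrm{ROC}_\infty(p)$ be the largest power of a level-$p$ test based on the whole trajectory.

For $0<a\le1/4$ and $\beta,L>0$, let $\mathcal F(a,\beta,L)$ consist of the pairs of Gaussian laws on $\mathcal H$, with injective covariance operators, such that
$$
\int_0^1\mathrm{ROC}_\infty(p)\,dp\ge\frac12+a,\qquad \|\mathrm{ROC}_\infty-\mathrm{ROC}_k\|_*\le Lk^{-\beta}\quad\text{for all }k\ge1 .
$$

**Theorem 4.4.** *As $n\to\infty$, the minimax risk for estimating $\mathrm{ROC}_\infty$ in the norm $\|\cdot\|_*$ over $\mathcal F(a,\beta,L)$ has exact order*
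$$
n^{-1/2}+n^{-3\beta/(4\beta+3)},
$$
*with constants depending on $a$, $\beta$ and $L$. It is attained by $\widehat{\mathrm{ROC}}$ with $k=\lceil n^{3/(4\beta+3)}\rceil$. In particular, the rate is parametric if and only if $\beta\ge3/2$.*

## 5 Final comments

The curve estimated here describes what the marker can achieve. An index fitted to a small sample may perform much worse, and assessing that index is a separate problem.

Our estimators rely on Gaussianity, and data-driven directions must be computed from separate observations. We have not optimized the constant $c_0$ or studied the procedure numerically. The choice of $k$ in Theorem 4.4 uses $\beta$.

Two sharper questions remain open. The Youden index equals $1-b(1)$, so our proof bounds the error of $1-\hat b(1)$ as in Theorem 4.1 a), but we do not claim that this is optimal for informative markers. Also, the lower bound for the curve comes from levels $p$ close to one, so faster rates may be possible on compact subintervals of $(0,1)$.

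## 6 Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Except in the lower bounds, affine invariance allows us to take $\Sigma_D=I+T$ and $\Sigma_H=I-T$, where $T$ is diagonal with entries $t_l=\tanh(\theta_l/2)$. Then $A=I-2\mathrm ivT$, $\|A^{-1}\|\le1$ and
$$
\kappa_l=\frac{4t_l^2}{1-t_l^2},\qquad 1+u\kappa_l=\frac{1+4v^2t_l^2}{1-t_l^2}.
$$
Put $y=A^{-1}\delta$ and $B_j=\Sigma_j^{1/2}A^{-1}\Sigma_j^{1/2}-I$. Direct calculation gives
$$
|e^{-g}|=\prod_l(1+u\kappa_l)^{-1/4},\qquad M=\frac u2|y|^2=\frac u2\sum_l\frac{\delta_l^2}{1+4v^2t_l^2},\qquad \|B_j\|_F^2=N. \tag{A.1}
$$

### 6.1 Proof of the results in Section 2

*Proof of Lemma 2.1.* Since $1-b(\lambda)=\int(f_D-\lambda f_H)_+$, the first formula in (2) is the dual form of the Neyman–Pearson lemma. The second follows from
$$
\min(x,x')=\sqrt{xx'}\,e^{-|\log(x/x')|/2},\qquad e^{-|z|/2}=\frac1{2\pi}\int e^{\mathrm ivz}\,\frac{dv}u .
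$$
These identities also give (3), because
$$
1-\mathrm{AUC}=\frac12\iint\min\{f_D(x)f_H(x'),\,f_H(x)f_D(x')\}\,dx\,dx' .
$$

For both $b$ and $\tilde b$, the objective in (2) equals one at $\lambda=0$ and exceeds one for $\lambda>1/p$. Both infima may therefore be restricted to $\lambda\le1/p$. Finally, $|\tilde b(\lambda)-b(\lambda)|$ is at most $\sqrt\lambda$ times the right side of (4), since truncation can only reduce the error. ∎

*Proof of Lemma 2.2.* Part a) follows from $|Z|=|e^{-g}|e^{-M}$ and (A.1).

For b), put $x=u\sum_l\kappa_l$ and $p_l=u\kappa_l/(1+u\kappa_l)$. Then
$$
(1+x)|e^{-g}|^4=\prod_l(1-p_l)+\sum_lp_l\prod_{l'\ne l}(1-p_{l'})\le(1+eN)e^{-N}.
$$
Hence $R\le C\{(1+x)(1+M)\}^{-1/4}$. As $4v^2t_l^2\le x$, (A.1) gives
$$
(1+x)(1+M)\ge1+x+u|\delta|^2/2\ge(1+u\tau^2)/2 .
$$
This proves the first bound. For the second, note that $R\le\prod_l(1-p_l)^{1/4}e^{p_l/10}$. Every factor is at most one, so we may keep only the first $l$ factors.

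For c), (A.1) gives $1-|Z|^2\le\min(1,u\tau^2)$. By (3), $\mathrm{AUC}-1/2\le(4\pi)^{-1}\int\min(\tau^2,v^{-2})\,dv=\tau/\pi$. ∎

### 6.2 Proof of the results in Section 3

In this subsection, constants do not depend on $c_0$ once it is small enough. Since $\mathcal V$ is not empty, $k\le4c_0n$ and $n\ge1/(2c_0)$.

Write $S_j=\Sigma_j^{1/2}W_j\Sigma_j^{1/2}$, where $W_j=G_jG_j^\top/m_j$ and the $G_j$ are independent $k\times m_j$ standard Gaussian matrices. The vector $\nu=\hat\delta-\delta$ is independent of them. It is centred Gaussian with covariance at most $2I/n$. Put
$$
\xi=\max_j\|W_j-I\|,\qquad \Xi=\max_j\max(\|W_j\|,\|W_j^{-1}\|)\ge1 .
$$
We use three standard facts.

- With probability at least $1-2e^{-t^2/2}$, all singular values of $G_j$ are within $\sqrt k+t$ of $\sqrt{m_j}$ (Davidson and Szarek, 2001, Theorem II.13).
- The smallest singular value of $G_j$ is below $1/t$ with probability at most $[e\sqrt{m_j}/\{(m_j-k+1)t\}]^{m_j-k+1}$ (Halko, Martinsson and Tropp, 2011, Proposition A.3).
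- A Sobolev function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_q\le C\sqrt q\,\||\nabla F|\|_q$ for $q\ge2$ (Pisier, 1986, Theorem 2.2).

The first two facts give
$$
\|\xi\|_q\le C\varepsilon\sqrt q,\qquad \|\Xi\|_q\le C,\qquad 1\le q\le n/16. \tag{A.2}
$$
By Hölder's inequality, these bounds control the products of fixed powers of $\xi$ and $\Xi$ used below, in $L^q$ for $2\le q\le c_1n$. Here $c_1$ is absolute, and we take $c_0$ so small that $c_1n\ge8$.

Suppose that $dF=\sum_j\operatorname{tr}(J_j\,dW_j)$ with symmetric $J_j$. The gradient of $F$ with respect to $G_j$ is then $2J_jG_j/m_j$. The third fact, applied to real and imaginary parts, gives
$$
\|F-\mathbb EF\|_q\le C(q/n)^{1/2}\max_j\big\|\,\Xi^{1/2}\|J_j\|_F\big\|_q . \tag{A.3}
$$
We often combine this with $\|J_j\|_F\le\sqrt k\,\|J_j\|$.

The next lemma controls the bias. Its proof combines Gaussian integration by parts with the Poincaré inequality, a technique used in this way by Hachem et al. (2008).

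**Lemma A.1.** *For $v\in\mathcal V$, $\ |\mathbb E\hat g-g|\le Cu\varepsilon^2(1+N)$.*

*Proof.* For $r\in[0,1]$, define
$$
w_j=\frac1{1-rs_j\gamma_j},\qquad \alpha_j=rs_jw_j,\qquad A_r=(1-r)A+\sum_j\alpha_jS_j .
$$
Then $A_0=A$, $A_1=\hat A$, $w_j=1+\alpha_j\gamma_j$ and $d\alpha_j/dr=s_jw_j^2$.

Since $\gamma_j\le2\varepsilon^2$ and $u\ge1/4$, for $c_0\le1/16$ we have $1/2\le|w_j|\le2$ and
$$
|\alpha_j-rs_j|\le4ru\varepsilon^2\le r/4 .
$$
Thus $\operatorname{Re}\alpha_j\ge r/4$. As $S_D+S_H\succeq2I/\Xi$, the inverse $Q=A_r^{-1}$ exists and
$$
\operatorname{Re}A_r\succeq I/(2\Xi),\qquad \|Q\|\le2\Xi . \tag{A.4}
$$

Set
$$
F_j=\operatorname{tr}(Q\Sigma_j)-k,\qquad K_j=\operatorname{tr}(QS_j)-k/w_j,\qquad \zeta=\max_j\|F_j\|_2<\infty .
$$
For each of these four variables, the matrices in (A.3) have operator norm at most $C\sqrt u\,\Xi^3$. Their standard deviations are therefore at most $C\sqrt u\,\varepsilon\le C$.

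*Step 1: integration by parts.* Let $B$ be a deterministic matrix with $\|B\|\le2$, and let $x$ be a column of $\Sigma_j^{1/2}G_j$. Gaussian integration by parts in $x$ gives
$$
\mathbb E\,x^\top QBx=\mathbb E\operatorname{tr}(QB\Sigma_j)-\frac{\alpha_j}{m_j}\mathbb E\big\{\operatorname{tr}(Q\Sigma_j)\,x^\top QBx+x^\top Q\Sigma_jQBx\big\}.
$$
Average over the columns and use $|\operatorname{tr}(Q\Sigma_jQBS_j)|\le Ck\Xi^3$. This yields
$$
w_j\,\mathbb E\operatorname{tr}(QBS_j)=\mathbb E\operatorname{tr}(QB\Sigma_j)-\frac{\alpha_j}{m_j}\mathbb E\{F_j\operatorname{tr}(QBS_j)\}+O(\sqrt u\,\varepsilon^2). \tag{A.5}
$$

*Step 2: a bound for $\zeta$.* Multiply (A.5) by $rs_j$ and sum over $j$. We have $A_r-A=\sum_j(\alpha_jS_j-rs_j\Sigma_j)$ and $|\operatorname{tr}(QBS_j)|\le Ck\Xi^2$. Hence
$$
|\mathbb E\operatorname{tr}\{QB(A_r-A)\}|\le Cu\varepsilon^2(1+\zeta).
$$
For $B=\Sigma_{j'}A^{-1}$ with $j'\in\{D,H\}$, the trace on the left equals $\operatorname{tr}B_{j'}-F_{j'}$. Also $|\operatorname{tr}B_{j'}|\le\sqrt{kN}$ by (A.1). Adding the bound on the standard deviation gives
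$$
\zeta\le\sqrt{kN}+Cc_0(1+\zeta)+C .
$$
For small $c_0$ we conclude that $\zeta\le C(1+\sqrt{kN})$.

*Step 3: cancellation of the linear terms.* Take $B=I$ in (A.5). Since $1-\alpha_j\gamma_j/w_j=1/w_j$, we obtain
$$
w_j\,\mathbb EK_j=\frac{\mathbb EF_j}{w_j}-\frac{\alpha_j}{m_j}\mathbb E(F_jK_j)+O(\sqrt u\,\varepsilon^2). \tag{A.6}
$$
The crude bound $|K_j|\le Ck\Xi^2$ in (A.6) gives $|\mathbb EK_j|\le C(1+\zeta)$, and so $\|K_j\|_2\le C(1+\zeta)$. Insert this improved bound in (A.6) and multiply by $s_jw_j$ to get
$$
|s_jw_j^2\,\mathbb EK_j-s_j\,\mathbb EF_j|\le C\frac un(1+\zeta)^2+Cu\varepsilon^2\le Cu\varepsilon^2(1+N).
$$
It follows that
$$
\frac d{dr}\mathbb E\log\det A_r=\sum_j\big\{s_jw_j^2\,\mathbb E\operatorname{tr}(QS_j)-s_j\,\mathbb E\operatorname{tr}(Q\Sigma_j)\big\}=\sum_jks_j(w_j-1)+O\{u\varepsilon^2(1+N)\}.
$$
Finally, $\int_0^1ks_j(w_j-1)\,dr=m_j\psi(s_j\gamma_j)$. Integrating over $r$ and using the definition of $\hat g$ proves the lemma. ∎

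From now on $\alpha_j$ denotes its value at $r=1$. Put $\Delta=\hat A-A$. On $\mathcal V$,
$$
\|\Delta\|\le C(\sqrt u\,\xi+u\varepsilon^2)\le C\sqrt u\,(\xi+\varepsilon). \tag{A.7}
$$
The linear term is $U=g_1+h_1$, where
$$
g_1=\frac12\sum_js_j\operatorname{tr}\{B_j(W_j-I)\},\qquad h_1=u\,y^\top\nu-\frac u2\sum_js_j\,y^\top(S_j-\Sigma_j)y .
$$
By (A.1) and (A.3), for every $v$ and $2\le q\le c_1n$,
$$
\|g_1\|_q\le C(quN/n)^{1/2},\qquad \|h_1\|_8\le C(u/n)^{1/2}(\sqrt M+M). \tag{A.8}
$$

**Lemma A.2.** *For $v\in\mathcal V$ and $2\le q\le c_1n$,*

a) *$\|\hat g-g-g_1\|_q\le Cu\varepsilon^2(q+N)$;*

b) *$\|\hat h-h-h_1\|_8\le Cu\varepsilon^2(1+M)$;*

c) *$\|e^{-\hat h}\|_8\le C(1+M)^{-3}$.*

*Proof.* For $F=\hat g-g_1$, the matrices in (A.3) are given by
$$
2J_j=\Sigma_j^{1/2}(\alpha_j\hat A^{-1}-s_jA^{-1})\Sigma_j^{1/2}+s_j(I-W_j^{-1}).
$$
Moreover,
$$
\alpha_j\hat A^{-1}-s_jA^{-1}=(\alpha_j-s_j)\hat A^{-1}-s_j\hat A^{-1}\Delta A^{-1}.
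$$
By (A.4) and (A.7), $\|J_j\|\le Cu\,\Xi(\xi+\varepsilon)$. Then (A.2) and (A.3) give $\|F-\mathbb EF\|_q\le Cqu\varepsilon^2$. Since $\mathbb Eg_1=0$, Lemma A.1 yields a).

For b), put $z=\nu-\Delta y$, so that $\hat\delta=\hat Ay+z$. Expanding the quadratic form gives
$$
\hat h-h-h_1=\frac u2\Big\{z^\top\hat A^{-1}z-\sum_j(\alpha_j-s_j)\,y^\top S_jy\Big\}.
$$
Its modulus is at most $C\Xi\{u|\nu|^2+(\|\Delta\|^2+u\varepsilon^2)M\}$. The $L^q$ norm of $|\nu|$ is $O(\varepsilon)$ for each fixed $q$, so b) follows from (A.2) and (A.7).

For c), let $\hat y=\hat A^{-1}\hat\delta$. As $\hat\delta$ is real, (A.4) gives
$$
\operatorname{Re}\hat h=\frac u2\,\hat y^*(\operatorname{Re}\hat A)\hat y\ge\frac{u|\hat y|^2}{4\Xi}.
$$
Also $y=\hat y+A^{-1}(\Delta\hat y-\nu)$, so $|y|\le(1+\|\Delta\|)|\hat y|+|\nu|$. Therefore
$$
1+M\le\Omega\,(1+\operatorname{Re}\hat h),\qquad \Omega=C\{\Xi(1+\|\Delta\|)^2+u|\nu|^2\}.
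$$
Hence $|e^{-\hat h}|\le C\Omega^3(1+M)^{-3}$. Since $\|\Omega\|_{24}\le C$ on $\mathcal V$, this proves c). ∎

*Proof of Proposition 3.1.* By (A.8),
$$
\|U\|_8\le C(u/n)^{1/2}\min(1,\sqrt{N+M})\,(1+N+M).
$$
Part a) now follows from Lemma 2.2 a).

For b), let $\Theta=\hat g+\hat h-g-h$. Lemma A.2 and $u/n\le u\varepsilon^2\le1$ give
$$
\|\Theta-U\|_8\le Cu\varepsilon^2(1+N+M),\qquad \|\Theta\|_8^2\le Cu\varepsilon^2(1+N+M)^2. \tag{A.9}
$$
We also have the pointwise bound
$$
|\hat Z-Z+ZU|\le|Z|\,|\Theta-U|+2|\Theta|^2(|Z|+|\hat Z|). \tag{A.10}
$$
If $\hat Z=Ze^{-\Theta}$, this is Taylor's formula. Otherwise $\hat Z=0$ and $|\Theta|>1$, because $\operatorname{Re}(g+h)\ge0$. In that case it follows from $|1-\Theta|\le2|\Theta|^2$.

It remains to bound $\hat Z$. By (A.8) and Lemma A.2 a),
$$
\|\hat g-g\|_q\le C\sqrt{c_0}\,(q+N),\qquad 2\le q\le c_1n .
$$
Put $Y=(20|\hat g-g|-N)_+$. For $c_0$ small enough, Markov's inequality gives $\mathbb P(Y>q)\le e^{-q}$ over this range of $q$. Thus the event $\mathcal E=\{Y\le c_1n\}$ satisfies $\mathbb P(\mathcal E^c)\le e^{-c_1n}$ and $\|e^{Y/20}\mathbb 1_{\mathcal E}\|_8\le C$.

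Since $|e^{-\hat g}|\le|e^{-g}|e^{(N+Y)/20}$, Lemma A.2 c) gives
$$
\|\hat Z\mathbb 1_{\mathcal E}\|_4\le C|e^{-g}|e^{N/20}(1+M)^{-3}\le\frac{CR}{(1+N+M)^2}.
$$
Combining this with (A.9), (A.10), Lemma 2.2 a) and Hölder's inequality, we obtain
$$
\|(\hat Z-Z+ZU)\mathbb 1_{\mathcal E}\|_2\le CRu\varepsilon^2 .
$$
On $\mathcal E^c$ we use $|\hat Z|\le e$, $|Z|\le1$ and $\|ZU\|_4\le C$. The contribution of this event is at most $Ce^{-c_1n/4}$. ∎

### 6.3 Proof of the results in Section 4

*Proof of Theorem 4.1.* Define
$$
I_i=\int R^i\min(\varepsilon^2,v^{-2})\,dv,\qquad i=1,2 .
$$
By Lemma 2.2, $R\le C(1+a|v|)^{-1/2}$. Splitting the integrals at $|v|=1/\varepsilon$ gives $I_1\le Cr_1$ and $I_2\le Cr_2$. The second bound in Lemma 2.2 b) gives $I_1\le C\varepsilon^2/\sqrt{\kappa_3}$ and $I_2\le C\varepsilon^2/\sqrt{\kappa_2}$. It therefore suffices to bound the two risks by $C(n^{-1/2}+I_1)$ and $C(n^{-1/2}+I_2)$.

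Outside $\mathcal V$ we have $\hat Z=0$, $|Z|\le CR$ and $1/u\le C\min(\varepsilon^2,v^{-2})$. This region contributes at most $CI_1$ to the right side of (4), and at most $CI_2$ to the error in (3). If $\mathcal V$ is empty, the proof is complete.

Otherwise, use Proposition 3.1 a), Lemma 2.2 b) and the substitution $z=(1+|v|)\tau$. Since $\sqrt u$ and $1+|v|$ are comparable,
$$
\int\|ZU\|_2\,\frac{dv}u\le\frac C{\sqrt n}\int_0^\infty\min(z,z^{-1/2})\,\frac{dz}z\le\frac C{\sqrt n}. \tag{A.11}
$$
The left side is zero when $\tau=0$. On $\mathcal V$ we have $\varepsilon^2=\min(\varepsilon^2,v^{-2})$, so Proposition 3.1 b) gives
$$
\int_{\mathcal V}\mathbb E|\hat Z-Z|\,\frac{dv}u\le C(n^{-1/2}+I_1).
$$
By (4), this proves the bound for the curve.

For the area, write
$$
|\hat Z|^2-|Z|^2+2|Z|^2\operatorname{Re}U=2\operatorname{Re}\{\bar Z(\hat Z-Z+ZU)\}+|\hat Z-Z|^2 .
$$
By Proposition 3.1, the right side has expected modulus at most $CR^2u\varepsilon^2+Ce^{-cn}$ on $\mathcal V$. Let $\Lambda_{\mathcal V}$ be defined like $\Lambda$, with the integral restricted to $\mathcal V$. Then
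$$
\mathbb E|\widehat{\mathrm{AUC}}-\mathrm{AUC}-\Lambda_{\mathcal V}|\le C(I_2+e^{-cn}). \tag{A.12}
$$
Finally, $\mathbb E|\Lambda_{\mathcal V}|\le Cn^{-1/2}$ by (A.11). ∎

*Proof of Theorem 4.2.* We use Le Cam's argument in the following form. Suppose that one parameter point and a mixture of others give sample laws at total variation distance at most $1/2$. Suppose also that the points of the mixture share a value of the target, at distance $d$ from its value at the first point. Then every estimator has maximal risk at least $d/4$.

Let $\theta=8(a+\varepsilon)\le10$. The base pair has zero means, $\Sigma_H=I$ and $\Sigma_D=\operatorname{diag}(e^\theta,1,\dots,1)$. Its AUC is $(2/\pi)\arctan e^{\theta/2}$. This function is increasing and concave for $\theta\ge0$, equals $1/2$ at $0$ and exceeds $3/4$ at $2$. Hence the base pair belongs to $\mathcal G_k(a)$. In what follows we perturb only a population whose sample size is $n$.

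*The parametric term.* Change the variance of the first coordinate so that $\theta$ becomes $\theta+n^{-1/2}$. The Kullback–Leibler divergence between the sample laws is at most $1/2$, so their total variation distance is at most $1/2$. The AUC increases by at least $cn^{-1/2}$, and the curves differ in $\|\cdot\|_*$ by at least half that amount. This gives the term $n^{-1/2}$ in both bounds.

*An undetectable second direction.* We use a random-sign perturbation of the kind considered by Cai and Ma (2013). Let $0<\eta\le\varepsilon/4$, and let $\omega$ be uniform on $\{\pm(k-1)^{-1/2}\}^{k-1}$. Change the covariance of the last $k-1$ coordinates to $I+\eta'\omega\omega^\top$. We take $\eta'=\eta$ if population $D$ is perturbed, and $\eta'=-\eta/(1+\eta)$ otherwise. In both cases the variance ratios are $e^\theta,1+\eta,1,\dots,1$. All these alternatives therefore have the same ROC curve, and they belong to $\mathcal G_k(a)$.

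Let $\omega'$ be an independent copy of $\omega$. The $\chi^2$ divergence of the mixture from the base sample law satisfies
$$
1+\chi^2=\mathbb E\{1-\eta'^2(\omega^\top\omega')^2\}^{-n/2}\le\mathbb Ee^{n\eta^2(\omega^\top\omega')^2}\le\Big(1-\frac{2n\eta^2}{k-1}\Big)^{-1/2}\le\Big(\frac43\Big)^{1/2}.
$$
The second inequality holds because $\omega^\top\omega'$ is an average of $k-1$ independent signs. The total variation distance is thus less than $1/2$.

*Separation of the areas.* Put $\kappa=e^\theta+e^{-\theta}-2\le C\theta^2$ and $\kappa'=\eta^2/(1+\eta)$. By (3) and (A.1), the AUC increases by
$$
\frac1{4\pi}\int\frac{1-(1+u\kappa')^{-1/2}}{(1+u\kappa)^{1/2}}\,\frac{dv}u\ \ge\ c\eta^2\int_0^{1/\eta}\frac{dv}{1+\theta v}=\frac{c\eta^2}\theta\log\Big(1+\frac\theta\eta\Big).
$$
For $\eta=\varepsilon/4$ this is at least $cr_2$.

*Separation of the curves.* For the base pair, $f_D/f_H\ge e^{-\theta/2}$ everywhere. Its ROC curve at $1-p$ is therefore at most $1-pe^{-\theta/2}$.

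For an alternative, let $x_1$ and $x_2$ be the two informative coordinates, standardized under $H$. Then
$$
\log\frac{f_D}{f_H}\le-\frac\theta2-\frac{\log(1+\eta)}2+\frac{\theta x_1^2+\eta x_2^2}2 .
$$
Since $\eta\le1/4$, this is at most $-\theta/2-3\eta/16$ on the set
$$
\{\,|x_1|\le\tfrac12(\eta/\theta)^{1/2},\ |x_2|\le\tfrac12\,\}.
$$
The probability $p$ of this set under $H$ satisfies $c(\eta/\theta)^{1/2}\le p\le1/2$. The test that declares disease outside the set has level $1-p$ and power at least $1-pe^{-\theta/2-3\eta/16}$. The two curves therefore differ in $\|\cdot\|_*$ by at least
$$
\sqrt{1-p}\;p\,e^{-\theta/2}(1-e^{-3\eta/16})\ge c\,\eta^{3/2}\theta^{-1/2}. \tag{A.13}
$$
For $\eta=\varepsilon/4$ this is at least $cr_1$. ∎

*Proof of Theorem 4.3.* For large $n$ the window is not empty. By Proposition 3.1 a) and the bound $R^2\le C/(a\sqrt u)$,
$$
\mathbb E|\Lambda-\Lambda_{\mathcal V}|\le\frac C{a\sqrt n}\int_{\mathcal V^c}\frac{dv}u\le\frac{C\varepsilon}{a\sqrt n}.
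$$
Together with (A.12) and $I_2\le Cr_2=o(n^{-1/2})$, this proves the expansion. The variance bound follows from (A.11) and Minkowski's inequality.

The variable $\Lambda$ is a sum of three independent centred terms. One is a linear form in $\nu$, and is Gaussian. The other two are averages of $m_D$ and $m_H$ independent copies of a centred Gaussian quadratic form. Such a form has kurtosis at most $15$ in any dimension, so Lyapunov's theorem gives the normal limit. ∎

*Proof of Theorem 4.4.* Constants here may depend on $a$, $\beta$ and $L$. With the stated $k$, both $k^{-\beta}$ and $\varepsilon^{3/2}$ are of order $n^{-3\beta/(4\beta+3)}$. For large $n$, the area under $\mathrm{ROC}_k$ is at least $1/2+a-2Lk^{-\beta}\ge1/2+a/2$. The upper bound follows from Theorem 4.1 a) and the triangle inequality.

For the lower bound, extend the pairs in the proof of Theorem 4.2 by independent standard normal coordinates in both populations. Multiply coordinate $l$ by $2^{-l}$ to obtain Gaussian laws on $\mathcal H$ with injective covariance operators. This changes neither the ROC curves nor the distances between the sample laws.

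The base pair and its parametric perturbation satisfy $\mathrm{ROC}_\infty=\mathrm{ROC}_1$, so they belong to $\mathcal F(a,\beta,L)$. They give the term $n^{-1/2}$.

For the other alternatives, $\mathrm{ROC}_l=\mathrm{ROC}_\infty$ when $l\ge k$, and $\mathrm{ROC}_1\le\mathrm{ROC}_l\le\mathrm{ROC}_\infty$ for all $l$. Their transform is that of the base pair multiplied by $e^{-g_\eta}$, where $g_\eta$ is the function $g$ for a single variance ratio $1+\eta$. In one dimension,
$$
\frac{dg}{dt}=\frac{2ut}{(1-2\mathrm ivt)(1-t^2)},
$$
so $|g_\eta|\le u\eta^2/4$. As $\operatorname{Re}g_\eta\ge0$, it follows that $|1-e^{-g_\eta}|\le\min(2,u\eta^2/4)$. By (4),
$$
\|\mathrm{ROC}_\infty-\mathrm{ROC}_1\|_*\le C\int\frac{\min(\eta^2,v^{-2})}{(1+a|v|)^{1/2}}\,dv\le C\eta^{3/2}.
$$
Take $\eta=c\varepsilon$, with $c\le1/4$ so small that this bound is at most $Lk^{-\beta}$. The alternatives then belong to $\mathcal F(a,\beta,L)$, and (A.13) gives a lower bound of order $\varepsilon^{3/2}$. ∎
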